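# How much loop pruning can communities survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe and Sandon proposed random graphs with all cycles shorter than $r$ pruned away as instances on which community detection should be hard for deep learning. We determine how large $r$ can be before it becomes impossible for every algorithm.

Take the two-community block model with mean degree $d$ and edge correlation $\lambda$, where $d\lambda^2>1$. Rank its edges at random. While a cycle shorter than $r\sim c\ln n$ remains, select one and delete its top-ranked edge. We prove that weak recovery is possible in polynomial time if $c<1/\ln(1/\lambda^2)$, and is information-theoretically impossible otherwise. The threshold depends neither on $d$ nor on how the cycles are selected, even by an adversary who knows the communities. The proof identifies the pruned graph up to $o(n)$ edges, using a bound on the nonbacktracking growth of all high-girth subgraphs of a sparse random graph.

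## 1 Introduction

Among their examples of problems that may defeat deep learning, Abbe and Sandon [AS18, Section 3] introduce the model $AER(n,m,r)$. One starts from $G(n,m/n)$ and deletes a random edge of a randomly selected cycle of length less than $r$, until no such cycle is left. They ask a network to tell one such graph from a disjoint union of two. They also suggest the same pruning for the stochastic block model. Its purpose is to remove local evidence while leaving the global answer available.

For connectivity, the answer remains available for every $r$, since deleting an edge of a cycle does not change the components. Communities have no such protection. Larger $r$ removes more local evidence, but eventually it removes most of the edges. We ask where the communities disappear, and whether they become hard to find before they do.

### 1.1 Insights about the threshold

Here is the informal picture. A random graph of mean degree $t$ has about $t^r$ cycles shorter than $r$. Pruning it costs little when $t<n^{1/r}$. We show that pruning a denser graph essentially thins it to degree $n^{1/r}$, except for pendant trees that keep its components connected. The Kesten–Stigum condition for the thinned graph is $\lambda^2n^{1/r}>1$, that is,
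$$r<\frac{\ln n}{\ln(1/\lambda^2)}.$$

For example, let $d=100$ and $\lambda=1/2$. Pruning to $r\sim0.9\log_4n$ deletes about $95\%$ of the edges, and the communities can still be weakly recovered. At $r\sim\log_4n$ they cannot, and increasing $d$ does not help.

The main difficulty is that one deletion destroys many cycles. A well-chosen order of deletions might therefore save many edges. The Moore bound only limits the branching rate of the result to about $n^{2/r}$, which leaves a factor of two in $r$. We have to exclude any such saving.

### 1.2 Related works

**Block models.** Without pruning, weak recovery is possible exactly when $d\lambda^2>1$ [MNS15, Mas14, MNS18, BLM18]. Recovery down to this threshold tolerates $\delta n$ adversarial edge changes for a small constant $\delta$ [DdNS21, MRW24]; see also [HHMRS26]. This covers pruning while few edges are deleted. Our results allow the deleted fraction to be arbitrarily close to one and include a matching impossibility statement. A different way of shifting the threshold, by a monotone adversary, appears in [MPW16].

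**The Bethe Hessian.** This matrix was proposed for clustering in [SKZ14]; see [DM26] for recent results. Our algorithm follows the plan of [MRW24]: the matrix has few negative eigenvalues, and a vector built from nonbacktracking walks of bounded length witnesses one of them. We carry this out on the 2-core, with a semidefinite program in place of their trimming procedure.

**High girth.** The Moore bound for irregular graphs is from [AHL02]. Random greedy high-girth processes are analyzed in [OT01, LS21]. For fixed cycle lengths, extremal subgraphs of random graphs are studied in [KKS98, MS16]. We need growing $r$ and bounded degrees, where losing a constant factor would lose the threshold. Our counting step is the algorithm of Kleitman and Winston [KW82].

## 2 Results

### 2.1 Definitions and models

Graphs have vertex set $[n]$ and are identified with their edge sets. We write whp for "with probability tending to one", and $o_p$ for convergence in probability. A cycle is *short* if its length is less than $r=r(n)$. The nonbacktracking matrix $B_J$ of a graph $J$ is indexed by directed edges, with a $1$ from $(u,v)$ to $(v,w)$ whenever $w\ne u$. Its spectral radius is $\rho(J)$.

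**Definition 1.** Fix $d>1$ and $0<|\lambda|<1$. Draw $\sigma$ uniformly from $\{\pm1\}^n$. Given $\sigma$, draw independent marks $T_{uv}$, uniform on $[0,n/(1+\lambda\sigma_u\sigma_v)]$. Set $G_s=\{uv:T_{uv}\le s\}$ and $G=G_d$.

Thus $G_s$ is the block model with edge probabilities $s(1\pm\lambda)/n$. Given $(\sigma,G)$, the marks rank the edges of $G$ uniformly at random.

**Definition 2.** A *pruning* repeatedly selects a short cycle of the current graph and deletes one of its edges, until no short cycle remains. It is *ranked* if the deleted edge is always the one with the largest mark on the selected cycle. The selection may depend arbitrarily on $\sigma$, the marks and further randomness.

The top-ranked edge of any given cycle is uniform on that cycle. A ranked pruning therefore reads all its random choices of edges from one random order. Two natural processes are special cases:

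- Repeatedly delete a uniformly random edge among those lying on a short cycle. This amounts to always selecting a short cycle whose top mark is largest.
- Insert the edges of $G$ in random order, rejecting those that close a short cycle. This amounts to always selecting a short cycle whose top mark is smallest.

**Definition 3.** An estimator $\hat\sigma\in\{\pm1\}^n$ achieves *weak recovery* if $\liminf_n\mathbb E|\langle\hat\sigma,\sigma\rangle|/n>0$.

### 2.2 The threshold and the surviving graph

**Theorem 1.** *Suppose $n^{1/r}\to\tau\in[1,\infty]$, and put $t=\min(d,\tau)$. Let $H$ be the output of any ranked pruning of $G$.*

1. *If $\lambda^2t>1$, a polynomial-time algorithm achieves weak recovery from $H$. The algorithm depends only on $d,\lambda,t$.*
2. *If $\lambda^2t\le1$, every estimator based on $H$ has $\langle\hat\sigma,\sigma\rangle=o_p(n)$.*

Let $K_t$ be the union of $G_t$ and the minimum spanning forest of $G$ with respect to the marks.

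**Theorem 2.** *In the setting of Theorem 1, if $t>1$ then $|H\triangle K_t|=o_p(n)$.*

The next result makes no assumption on how the subgraph is chosen.

**Theorem 3.** *Fix $\varepsilon>0$, and let $1\le m\le n^{o(1)}$ and $r\le n^{o(1)}$. Whp, every subgraph $H$ of $G(n,m/n)$ with girth at least $r$ contains a graph $H'$ with*
$$|H\setminus H'|\le\varepsilon(n+|H|),\qquad \rho(H')\le n^{(1+\varepsilon)/r}.$$

By [AHL02], a graph on at most $n$ vertices with average degree $D\ge2$ has $\rho\ge D-1$. If its girth is at least $r$, it also satisfies the Moore bound $(D-1)^{\lfloor(r-1)/2\rfloor}\le n$. The first fact and Theorem 3 give the following, with half the Moore exponent.

**Corollary 1.** *For $m,r,\varepsilon$ as in Theorem 3, whp every pruning of $G(n,m/n)$, and in particular $AER(n,m,r)$, has average degree at most $(1+\varepsilon)(1+n^{(1+\varepsilon)/r})$.*

**Remark 1.** Theorem 1 gives the exact range in which these graphs can serve the purpose proposed in [AS18]. When $\lambda^2t>1$, a network that fails is failing at an efficiently solvable task. When $\lambda^2t\le1$, every method fails. We make no claim about randomly initialized networks in the first range.

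### 2.3 Necessary limitations

Some condition on the deleted edges is needed in Theorem 1. For $r>n$, an unrestricted pruning can end at any maximal spanning forest of $G$. If $d$ is large, it can choose one in which a single tree contains a subtree of at least $0.49n$ vertices inside each community. That tree has an edge with at least $0.49n$ vertices on each side, and any such edge approximately separates the communities.

When $\tau>d$, there are only $o_p(n)$ short cycles, so our proof of Theorem 1 covers every pruning. When $\tau\le d$, we do not prove Theorem 1 for the rule that picks a uniform short cycle and a fresh uniform edge of it at each step. Theorem 3 does apply to that rule.

## 3 Proof techniques

The argument has four steps.

1. A high-girth graph whose growth robustly exceeds $n^{(1+\varepsilon)/r}$ contains a large matching that is cheap to describe given the other edges. Removing such matchings repeatedly shows that these graphs are too rare to occur in a random graph. This gives Theorem 3.
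2. A ranked pruning keeps almost all of $K_t$, whose growth is already $t$. A test vector for the Bethe Hessian shows that any $\delta n$ further edges raise the growth by a constant. This gives Theorem 2.
3. Above the threshold, we strip leaves to get close to the 2-core of $G_t$, and recover the labels robustly there.
4. At or below the threshold, recovery from $K_t$ is exponentially unlikely, outside one exceptional event that does not depend on the estimator. This permits a union bound over the $o(n)$ edges that the selection rule controls.

## 4 Girth and nonbacktracking growth

Fix $\varepsilon\in(0,1]$ and set
$$\eta=\varepsilon/200,\qquad \rho_0=n^{(1+\varepsilon)/r},\qquad k=\lfloor(r-3)/4\rfloor,\qquad \ell=\lceil n^{1-3\eta}\rceil.$$
Choose a constant $r_0$ such that $(k-1)(1+\varepsilon)/r\ge1/4+\varepsilon/5$ for all $r\ge r_0$. In the next two lemmas, $r_0\le r\le n^\eta$ and $n$ is large.

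Call a graph $J$ *rich* if $\rho(J-X)>\rho_0$ for every set $X$ of at most $n^{1-\eta}$ vertices. Two ordered pairs $(u,v)$ and $(\tilde u,\tilde v)$ *clash* in a graph if $\operatorname{dist}(u,\tilde u)\le2k$ and $\operatorname{dist}(v,\tilde v)\le2k$. In particular, each pair clashes with itself.

### 4.1 A matching that is cheap to describe

**Lemma 1.** *Let $J$ be rich, with girth at least $r$ and maximum degree at most $n^\eta$. Then $J$ contains a perfect matching $F\subseteq U\times V$ between disjoint sets of size $\ell$ such that, with clashes measured in $J\setminus F$:*

*(i) no two distinct elements of $F$ clash;*

*(ii) every $A\subseteq U\times V$ with $|A|\ge n^{2-11\eta}$ has an element that clashes with at least $n^{1+14\eta}$ elements of $A$.*

*Proof.* Since $4k+2<r$, property (i) holds for every matching in $J$. Also, a nonbacktracking walk of length at most $2k$ is determined by its endpoints.

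*A measure on paths.* A graph with $\rho>1$ carries a stationary nonbacktracking Markov chain on its directed edges with entropy $\ln\rho$ per step. This is the Parry measure [Par64] of a suitable irreducible block of its nonbacktracking matrix. View it as a probability measure on walks $(x_0,\dots,x_{2k+1})$.

We build a measure $\nu$ on such walks, starting from zero. The *load* of a vertex $z$ is $\nu(x_j=z)$, which by stationarity will not depend on $j$. While the set $X$ of vertices with load above $1/2$ has size at most $n^{1-\eta}$, add one half of a Parry measure of $J-X$. All loads stay at most $1$. The process therefore stops, with total mass $N>n^{1-\eta}/2$.

Split a walk into halves $\alpha=(x_0,\dots,x_k)$ and $\alpha'=(x_{2k+1},\dots,x_{k+1})$. Write $\nu(\alpha)$ and $\nu'(\alpha')$ for their marginal masses. Under $\nu/N$, the vertex $x_0$ has entropy at least $\ln N$. Given $x_0,x_1$ and the summand of $\nu$, the rest of $\alpha$ has entropy at least $(k-1)\ln\rho_0$. Hence $a=-\log_n\nu(\alpha)\ge0$ satisfies
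$$\mathbb Ea\ge(k-1)\log_n\rho_0\ge1/4+\varepsilon/5.$$
By stationarity the same holds for $a'=-\log_n\nu'(\alpha')$.

There are at most $n^2$ possible halves, so $\mathbb P(a>2+x)\le n^{-x}$ for $x\ge0$, and likewise for $a'$. Truncating $a,a'$ at $2$ thus changes their means by $o(1)$. Their truncated sum is then at least $1/2+\varepsilon/4$ with probability at least $\varepsilon/48$. Round both down to multiples of $\eta$ and apply the pigeonhole principle. We obtain numbers $w,w'$ and a set of walks of mass $\Omega(n^{1-\eta})$ on which
$$\nu(\alpha)\le w,\qquad \nu'(\alpha')\le w',\qquad (ww')^{-2}\ge n^{1+\varepsilon/2-4\eta}=n^{1+96\eta}.\tag{1}$$
Discard all other walks.

*Choosing the matching.* Color each edge red independently with probability $1/r$. Retain a walk if its middle edge is its only red edge. Each walk is a path, so this has probability at least $1/(2r)$. Fix a coloring that retains mass $\Omega(n^{1-2\eta})$.

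Call a directed edge *heavy* if it is the middle edge of retained mass at least $n^{-4\eta}$. There are at most $n^{1+\eta}$ directed edges, so the heavy ones carry mass $\Omega(n^{1-2\eta})$. Those at any one vertex carry mass at most $2$. A maximal matching of heavy edges therefore has more than $\ell$ edges. Let $F$ consist of $\ell$ of them, with tails $U$ and heads $V$. Keep only the retained walks whose middle edge is in $F$. Their halves lie in $J\setminus F$.

*Counting clashes.* For $u\in U$, let $\Gamma(u,x)$ be the mass of the kept walks whose first half goes from $x$ to $u$. Its entries are at most $w$, its row and column sums are at most $1$, and its row sums are at least $n^{-4\eta}$. Put $P=\Gamma\Gamma^{\mathsf T}$ and $b=n^{-27\eta}/4$. The row sums of $P$ are at most $1$.

The entry $P(u,\tilde u)$ is a sum over pairs of first halves with a common starting point. The mass of a prefix is the total mass of the first halves beginning with it. Write $P=P_0+P_1$, where $P_0$ collects the pairs whose longest common prefix has mass at most $b$.

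For a fixed half $\alpha$, all its partners in $P_0$ begin with the shortest prefix of $\alpha$ of mass at most $b$. So the row sums of $P_0$ are at most $b$.

For a pair contributing to $P_1(u,\tilde u)$, the parts after the common prefix form the unique path of length at most $2k$ from $u$ to $\tilde u$. This determines the length and the last vertex of the prefix. Since loads are at most $1$, at most $1/b$ such prefixes have mass above $b$. Hence $P_1(u,\tilde u)\le w^2/b$.

Define $\Gamma',P',P_0',P_1'$ on $V$ in the same way from the second halves. For $A$ as in (ii), Cauchy–Schwarz gives
$$\sum_{(u,v),(\tilde u,\tilde v)\in A}P(u,\tilde u)P'(v,\tilde v)=\sum_{x,y}\Big(\sum_{(u,v)\in A}\Gamma(u,x)\Gamma'(v,y)\Big)^2\ge\frac{n^{-16\eta}|A|^2}{n^2}\ge4b|A|.$$
The terms involving $P_0$ or $P_0'$ contribute at most $2b|A|$. Each term $P_1P_1'$ is at most $(ww'/b)^2$ and vanishes unless the two pairs clash. By (1), some element of $A$ clashes with at least $2b^3/(ww')^2\ge n^{1+15\eta}/32$ elements of $A$. ∎

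**Lemma 2.** *Given the graph $J\setminus F$, there are at most $n^{(1-\eta)\ell}$ possibilities for a matching $F$ as in Lemma 1.*

*Proof.* There are at most $(en^{3\eta})^{2\ell}$ choices for $(U,V)$. Fix one satisfying (ii) and start with $A=U\times V$. While $|A|\ge n^{2-11\eta}$, take the element that clashes with the most elements of $A$, breaking ties lexicographically. If it is in $F$, record it and remove everything that clashes with it. Otherwise remove only that element.

The recorded set determines the whole run. By (ii) it has at most $n^{1-14\eta}$ elements, so it has $e^{o(\ell)}$ possible values. By (i), the rest of $F$ lies in the final set $A$. This leaves at most $(en^{2-11\eta}/\ell)^\ell\le(en^{1-8\eta})^\ell$ choices. The product of these bounds is $(O(1)\,n^{1-2\eta})^\ell$. ∎

### 4.2 Proof of Theorem 3

We may assume $\varepsilon\le1$. Whp the maximum degree is $n^{o(1)}$, which already proves the theorem for $r<r_0$.

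Otherwise, let $H$ have girth at least $r$ and $M$ edges, and put $j=\lceil\varepsilon(n+M)/(2\ell)\rceil$. Remove matchings as in Lemma 1 for as long as the graph is rich.

If this stops in fewer than $j$ steps, delete also the edges at a set $X$ witnessing that the graph is not rich. There are at most $n^{1-\eta+o(1)}$ of these, and the resulting graph is the required $H'$.

If it lasts $j$ steps, put $M'=M-j\ell$. By Lemma 2, $H$ belongs to a fixed family of at most
$$\frac{n^{2M'}}{M'!}\,n^{(1-\eta)j\ell}\le e^n\,n^{M-\eta j\ell}$$
graphs. The probability that $G(n,m/n)$ contains such a graph, for any $M$, is at most
$$\sum_{M\ge0}e^n\,m^M\,n^{-\eta\varepsilon(n+M)/2}=o(1).\qquad∎$$

## 5 The thinned graph and its Bethe Hessian

Fix $t\in(1,d]$ and write $K=K_t$. Let $S$ be the largest component of $G_t$ and $C$ the 2-core of $G_t$. The top edge of a cycle is never in the minimum spanning forest. Hence the edges of $K\setminus G_t$ are bridges of $K$, and $C$ is also the 2-core of $K$.

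### 5.1 Standard facts

**(F1)** The marked, labeled graph $G$ converges locally in probability to a Poisson$(d)$ Galton–Watson tree [BJR07, MNS15]. Its marks are independent and uniform on $[0,d]$. Independently, its labels follow the broadcast process with correlation $\lambda$ along each edge. Moreover, for all $L,\varepsilon$ there is $\varepsilon'>0$ such that whp every set of at most $\varepsilon'n$ vertices has at most $\varepsilon n$ vertices and edges within distance $L$.

**(F2)** For fixed $s>1$, let $\beta_s>0$ solve $\beta_s=1-e^{-s\beta_s}$. The largest component of $G_s$ has $\beta_sn/2+o_p(n)$ vertices of each label, and the second largest has size $o_p(n)$ [BJR07]. The fraction of vertices in the 2-core tends to the probability that the root of the limit tree of $G_s$ has at least two infinite branches [Rio08]. Consequently, the convergence in (F1) holds jointly with membership in $S$ and in $C$.

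**(F3)** Whp $|G|\le dn$, and $G$ has an orientation with all out-degrees at most a constant $\kappa=\kappa(d)$. The latter follows from the first-moment bound on the densities of its subgraphs.

**(F4)** If $\lambda^2t>1$ and $\varepsilon>0$, then whp $B_{G_t}$ has at most two eigenvalues, counted with multiplicity, of modulus above $\sqrt t+\varepsilon$ [BLM18]. The same holds for $B_C$, which has the same nonzero spectrum.

Call a vertex *$L$-shallow* if it is within $K$-distance $L$ of $C\cap S$, or if its component in $G$ has at most $L$ vertices.

**Lemma 3.** *For every $\varepsilon>0$ there is $L$ such that whp all but $\varepsilon n$ vertices are $L$-shallow.*

*Proof.* Run Prim's algorithm from a vertex, repeatedly adding the edge of smallest mark that leaves the current tree. All added edges lie in the minimum spanning forest.

On the limit tree, the descendants of a newly reached vertex are independent of the exploration so far. With a fixed positive probability, they contain two infinite branches from that vertex with marks at most $t$. Almost surely, the algorithm therefore exhausts a finite tree or reaches a core vertex in finitely many steps. Apply (F1) and (F2). ∎

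### 5.2 The quadratic form

For a graph $J$ with edge weights $\theta_e\in(-1,1)$, define
$$Q_{J,\theta}(f)=\sum_vf_v^2+\sum_{uv\in J}q_{\theta_{uv}}(f_u,f_v),$$
where
$$q_\theta(x,y)=\frac{\theta^2(x^2+y^2)-2\theta xy}{1-\theta^2}=\frac{(x-\theta y)^2}{1-\theta^2}-x^2.\tag{2}$$
We also write $Q_{J,\theta}$ for the symmetric matrix of this form. A scalar subscript means that all weights are equal. The weighted Ihara–Bass formula [WF09] states that
$$\det\big(I-B_J\operatorname{diag}(\theta_e)\big)=\det Q_{J,\theta}\prod_{e\in J}(1-\theta_e^2).$$

**Lemma 4.** *(a) If $\rho(J)\max_e|\theta_e|<1$, then $Q_{J,\theta}\succeq0$.*

*(b) For scalar $\theta\ne0$, the number of negative eigenvalues of $Q_{J,\theta}$ is at most the number of eigenvalues of $B_J$ of modulus above $1/|\theta|$.*

*Proof.* Multiply the weights by $x\in[0,1]$. The eigenvalues of $Q_{J,x\theta}$ can be parametrized analytically in $x$, and they equal $1$ at $x=0$. Each one that is negative at $x=1$ contributes a zero of the determinant in $(0,1)$, counted with multiplicity. By the formula, there is no such zero in case (a). In case (b), these zeros correspond to eigenvalues $1/(x\theta)$ of $B_J$. ∎

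### 5.3 Test vectors

From now on $k$ and $\Delta$ are positive integer constants. Set $\Lambda_J(u,x)=1$ if $\operatorname{dist}_J(u,x)=k$ and the ball of radius $2k$ around $u$ in $J$ has at most $\Delta$ vertices. Set all other entries to zero. Every row and column has at most $\Delta$ ones, so $\|\Lambda_J\|\le\Delta$.

**Lemma 5.** *Let $(\mu,\xi)$ be either $(1,\mathbf 1)$ or $(\lambda,\sigma)$, and assume $\mu^2t>1$. Put $\theta_0=1/(\mu t)$ and $f=\theta_0^k\Lambda_C\xi$. As $n\to\infty$, then $\Delta\to\infty$, then $k\to\infty$, the quantity $Q_{C,\theta}(f)/n$ converges in probability to a smooth function $\Phi(\theta)$ on $(-1,1)$ with*
$$\Phi(\theta_0)=0,\qquad \mu\,\Phi'(\theta_0)<0.$$
*If $\mu=1$, then in the same order of limits, the empirical law of $f$ on the vertices of $C$ converges to a law on $(0,\infty)$.*

*Proof.* Seen from a uniform edge $uv$, the core converges to two independent Galton–Watson trees joined by that edge. Their offspring law is Poisson$(t\beta_t)$ conditioned to be positive, which has mean $t$.

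Let $a_k$ be $\theta_0^k$ times the sum of $\xi_x$ over the vertices at distance $k$ from $u$ on the side of $v$. Define $b_k$ symmetrically. These are martingales starting at $a_1=\theta_0\xi_v$ and $b_1=\theta_0\xi_u$. Since $\mu^2t>1$, they converge in $L^2$ to limits $a,b$ [KS66]. They are independent given $\xi_u,\xi_v$, so $\mathbb E[ab]=\theta_0^2\mu$. When $\mu=1$ the limits are almost surely positive, because the trees never die out and the offspring variance is finite.

The limiting values of $f$ are
$$f_u=a+b/\theta_0,\qquad f_v=b+a/\theta_0.$$
This proves the last assertion. Also, $f_u$ is the sum of the variables $a$ over the edges leaving $u$, so we can distribute $f_u^2$ among these edges. With $e_0=\lim|C|/n>0$, we obtain
$$\Phi(\theta)=e_0\,\mathbb E\big[af_u+bf_v+q_\theta(f_u,f_v)\big].$$
Substitution gives $q_{\theta_0}(f_u,f_v)=-(a^2+b^2+2ab/\theta_0)=-(af_u+bf_v)$, so $\Phi(\theta_0)=0$. Finally,
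$$\partial_\theta q_\theta(x,y)=-\frac{2(x-\theta y)(y-\theta x)}{(1-\theta^2)^2}.$$
At $\theta=\theta_0$ and $(x,y)=(f_u,f_v)$, this equals $-2ab/\theta_0^2$. Hence $\Phi'(\theta_0)=-2e_0\mu$. ∎

## 6 Results for the pruned block model

### 6.1 Proof of Theorem 2

*Few edges of $K$ are lost.* Fix $s\in(1,t)$. No edge of the minimum spanning forest is deleted. An edge of $G_s$ is deleted only if it is the top edge of a short cycle of $G_s$. The expected number of $j$-cycles in $G_s$ is at most $s^j(1+\lambda^j)/(2j)$, so the expected number of short cycles is $O(s^r)=o(n)$. Also, $|G_t\setminus G_s|=(t-s)n/2+o_p(n)$. Letting $s\uparrow t$ gives $|K\setminus H|=o_p(n)$.

*Few other edges are kept.* This is trivial if $t=d$, so assume $t=\tau<d$. Fix $\delta>0$. We show that whp $|H\setminus K|<\delta n$.

Take $f$ from Lemma 5 with $\mu=1$ and $\theta_0=1/t$. Extend it down the pendant trees of $K$ by $f_{\rm child}=\theta_0f_{\rm parent}$, and by zero on the tree components of $K$. Then $|f|\le\Delta$. By (2), the extension leaves the value of the form unchanged, so $Q_{K,\theta_0}(f)/n\to0$ in the order of limits of Lemma 5.

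Call an edge *good* if $f\in[1/L,L]$ at both its ends. We claim that $L$ can be chosen, independently of $k$ and $\Delta$, so that whp all but $\delta n/2$ edges of $G\setminus K$ are good, provided $k$ and then $\Delta$ are large enough. These edges lie on cycles, so only $o_p(n)$ of them are in components of bounded size. By Lemma 3 and (F1), all but $\delta n/4$ of them have both ends within some constant $K$-distance $L_1$ of $C$. By Lemma 5 and (F1), for a suitable $L_2$, at most $\delta n/4$ edges are within distance $L_1$ of a core vertex with $f\notin[1/L_2,L_2]$. So $L=t^{L_1}L_2$ works.

Put $\vartheta=\min\{1/(2L^4),1/(2t)\}$ and $c=\delta\vartheta/(4L^2)$. On a good edge,
$$q_\vartheta(f_u,f_v)\le\frac{2\vartheta^2L^2-2\vartheta/L^2}{1-\vartheta^2}\le-\frac{\vartheta}{L^2}.$$
Fix $k,\Delta$ such that the claim holds and $Q_{K,\theta_0}(f)\le cn/3$ whp. Then fix $\theta\in(1/(2t),1/t)$ close enough to $1/t$ that $Q_{K,\theta}(f)\le cn/2$ whp.

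The graph $G$ can be coupled inside $G(n,2d/n)$. By Theorem 3 and the first part of the proof, for every $\varepsilon>0$ there is whp a graph $H'\subseteq H$ with
$$\theta\rho(H')<1,\qquad |H\setminus H'|\le\varepsilon n,\qquad |K\setminus H'|\le2\varepsilon n.$$
Give weight $\theta$ to the edges of $H'\cap K$, weight $\vartheta$ to the good edges of $H'\setminus K$, and weight zero to the rest. If $|H\setminus K|\ge\delta n$ and $\varepsilon\le\delta/4$, at least $\delta n/4$ edges have weight $\vartheta$. The resulting form at $f$ is then at most
$$cn/2+O(\Delta^2\varepsilon n)-cn.$$
For small $\varepsilon$ this is negative, contradicting Lemma 4(a). ∎

### 6.2 Proof of Theorem 1, part 1

A round of *leaf stripping* deletes all edges that have an endpoint of degree one.

**Lemma 6.** *For every $\varepsilon>0$ there is $L$ such that the graph $J$ obtained from $H$ by $2L$ rounds of leaf stripping satisfies $|J\triangle C|\le\varepsilon n$ whp.*

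*Proof.* The fate of an edge depends on a neighborhood of bounded radius. By Theorem 2 and (F1), replacing $H$ by $K$ changes the result by $o_p(n)$ edges. All edges of $C$ survive in $K$.

Choose $L$ so that whp at most $\varepsilon n/3$ vertices are not $L$-shallow. Tree components with at most $L$ vertices disappear. The edges in larger tree components, together with the pendant edges whose lower end has depth above $L$, number at most $\varepsilon n/3$.

If the edge above a vertex of depth $i\le L$ survives, that vertex has at least $L$ descendants of depth above $L$. For a given $i$, these sets of descendants are disjoint. So at most $\varepsilon n/(3L)$ such edges survive at each of the $L$ depths. ∎

Assume $\lambda^2t>1$, so that $1/(|\lambda|t)<1/\sqrt t$. By Lemma 5 with $\mu=\lambda$, we can fix a rational $\theta$ with $|\theta|<1/\sqrt t$, and constants $k,\Delta$ and $c>0$, such that $Q_{C,\theta}(\Lambda_C\sigma)\le-3cn$ whp.

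Let $J$ be as in Lemma 6, and put $g=\Lambda_J\sigma$. The vectors $g$ and $\Lambda_C\sigma$ have entries bounded by $\Delta$. They agree at distance more than $2k$ from $J\triangle C$. By (F1), for small enough $\varepsilon$, whp
$$Q_{J,\theta}(g)\le-2cn.\tag{3}$$

Put $\gamma=|\theta|/(1-|\theta|)$. The algorithm computes $J$, and then finds a matrix $Y\succeq0$ and a diagonal matrix $Z\succeq0$ with
$$Q_{J,\theta}+Y+Z\succeq0,\qquad \operatorname{tr}Y\le3\kappa,\qquad \operatorname{tr}Z\le3\gamma\varepsilon n.\tag{4}$$

This semidefinite program is feasible whp. By (F4) and Lemma 4(b), $Q_{C,\theta}$ has at most two negative eigenvalues. They are at least $-\kappa$, by (F3) and the bound $q_\theta(x,y)\ge-x^2$. A matrix $Y$ of trace at most $2\kappa$ therefore cancels them. Since $|q_\theta(x,y)|\le\gamma(x^2+y^2)$, we can take $Z$ to be $\gamma$ times the degree matrix of $J\triangle C$. The spare trace gives strict feasibility with inverse-polynomial slack, so a solution can be found in polynomial time.

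Take $\varepsilon\le c/(3\gamma\Delta^2)$. Then (3) and (4) give $g^{\mathsf T}Yg\ge cn$ for every solution. Thus $Y'=\Lambda_J^{\mathsf T}Y\Lambda_J$ satisfies
$$\sigma^{\mathsf T}Y'\sigma\ge cn,\qquad \operatorname{tr}Y'\le R:=3\kappa\Delta^2.$$
Draw $y\sim\mathcal N(0,nY')$. Then $\mathbb E|\langle y,\sigma\rangle|\ge\sqrt c\,n/2$ and $\mathbb E\|y\|_2^2\le Rn$. Clip the entries of $y$ to $[-A,A]$, where $A=4R/\sqrt c$. This changes $y$ by at most $\|y\|_2^2/A$ in $\ell_1$ norm. Finally, draw independent signs $\hat\sigma_v$ whose means are the clipped entries divided by $A$. By Jensen's inequality,
$$\mathbb E|\langle\hat\sigma,\sigma\rangle|\ge(1-o(1))\frac{\sqrt c\,n}{4A}.\qquad∎$$

### 6.3 Proof of Theorem 1, part 2

Until the last paragraph, assume $t>1$ and $\lambda^2t\le1$. We begin with a large-deviation form of the second moment method for block models [MNS15, BMNN16].

**Lemma 7.** *For every $\delta>0$ there is $c>0$ such that, for large $n$, every $h\in[-1,1]^n$ computed from $G_t$ and independent randomness satisfies $\mathbb P(|\langle h,\sigma\rangle|\ge\delta n)\le e^{-cn}$.*

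*Proof.* We may take $h$ to be a deterministic function of $G_t$ and bound one tail. Let $\mathbb E_0$ denote expectation under $G(n,t/n)$, and let $\mathcal L_\sigma$ be the likelihood ratio of $G_t$ given $\sigma$. The probability in question is $\mathbb E_0p$, where $p=\mathbb E_\sigma[\mathcal L_\sigma I_\sigma]$ and $I_\sigma$ indicates that $\langle h,\sigma\rangle\ge\delta n$.

For independent uniform $\sigma,\sigma'$, put $\omega=\langle\sigma,\sigma'\rangle/n$. By Cauchy–Schwarz,
$$\mathbb E_{\sigma,\sigma'}[\mathcal L_\sigma I_\sigma\mathcal L_{\sigma'}I_{\sigma'}\,\omega]=\frac1n\big\|\mathbb E_\sigma[\mathcal L_\sigma I_\sigma\sigma]\big\|_2^2\ge\delta^2p^2.$$
It follows that $\delta^2p^2/2\le\mathbb E_{\sigma,\sigma'}[\mathcal L_\sigma\mathcal L_{\sigma'}\mathbf 1\{\omega\ge\delta^2/2\}]$. Next,
$$\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]=\prod_{u<v}\Big(1+\frac{\lambda^2t}{n-t}\sigma_u\sigma_v\sigma'_u\sigma'_v\Big)\le e^{n\omega^2/2+O(1)}.$$
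Each value of $\omega$ has probability at most $e^{-n(\omega^2/2+\omega^4/12)}$. Hence $(\mathbb E_0p)^2\le\mathbb E_0p^2\le O(n/\delta^2)\,e^{-n\delta^8/192}$. ∎

We next show that the spanning forest does not help. Write $\mathbf K$ for $K$ together with its marks.

**Lemma 8.** *For every $\delta>0$ there are $c>0$ and an event $\mathcal G$, determined by $(\sigma,\mathbf K)$ and holding whp, such that for large $n$, every function $g(\mathbf K)\in[-1,1]^n$ satisfies*
$$\mathbb P\big(\mathcal G,\ |\langle g,\sigma\rangle|\ge\delta n\big)\le e^{-cn}.$$

*Proof.* Write $W_J(\sigma)=\prod_{uv\in J}(1+\lambda\sigma_u\sigma_v)$ and $\sigma(D)=\sum_{v\in D}\sigma_v$. Let $\mathbb P_0$ be the model with $\lambda=0$. We work on the event $|K|\le dn$, which we include in $\mathcal G$.

*The true density.* Let $t_{uv}$ be the first $s\in[t,d]$ at which $u,v$ are connected by edges of $K$ with marks at most $s$, or $d$ if there is no such $s$. A possible value of $\mathbf K$ occurs exactly when its edges have the specified marks and
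$$T_{uv}>t_{uv}\quad\text{for all }uv\notin K.\tag{5}$$
The density of $(\sigma,\mathbf K)$ with respect to $\mathbb P_0$ is therefore
$$W_K(\sigma)\exp\Big(-\frac\lambda n\sum_{u<v}t_{uv}\sigma_u\sigma_v+O(1)\Big).$$
With $D$ ranging over the components of $G_s$, we have
$$2\sum_{u<v}t_{uv}\sigma_u\sigma_v=d\,\sigma([n])^2-tn-\int_t^d\sum_D\sigma(D)^2\,ds.$$
This is $o_p(n^2)$ by (F2) and bounded convergence. So the density is $W_K(\sigma)e^{o_p(n)}$.

*An auxiliary model.* Define $\widetilde{\mathbb P}$ in three steps:

1. Draw $(\sigma^\circ,G_t)$ from the block model.
2. Draw $\mathbf K$ from $\mathbb P_0(\cdot\mid G_t)$.
3. Set $\sigma=\sigma^\circ$ on $S$, and draw the other labels with probability proportional to $W_{K\setminus G_t[S]}(\sigma)$.

The edges of $K\setminus G_t$ form a forest on the components of $G_t$. Flipping the components other than $S$ independently therefore averages $W_{K\setminus G_t}$ to $1$. So the normalizing constant in step 3 equals that of $W_{G_t\setminus G_t[S]}$. Summing over $\sigma^\circ$ outside $S$, we find that $(\sigma,\mathbf K)$ has density
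$$W_K(\sigma)\;\mathbb E^\circ\exp\Big(-\frac{\lambda t}{2n}\sigma^\circ([n])^2+O(1)\Big)$$
under $\widetilde{\mathbb P}$, again with respect to $\mathbb P_0$. Here $\mathbb E^\circ$ fixes $\sigma^\circ=\sigma$ on $S$ and draws the other labels with weight $W_{G_t\setminus G_t[S]}$.

Under $\mathbb E^\circ$, the components $D\ne S$ of $G_t$ are independent and sign-symmetric. Thus
$$\mathbb E^\circ\sigma^\circ([n])^2\le\sigma(S)^2+\sum_{D\ne S}|D|^2,$$
which is $o_p(n^2)$ under $\mathbb P$ by (F2). By Jensen's inequality, there is an event $\mathcal G_0$, holding whp under $\mathbb P$, on which
$$d\mathbb P\le e^{o(n)}\,d\widetilde{\mathbb P}.\tag{6}$$

*Concentration in the auxiliary model.* Call a vertex *tame* if its $K$-component has at most $L$ vertices, or if it is within $K$-distance $L$ of $S$ and its $K$-ball of radius $2L$ has at most $\Delta$ vertices. By Lemma 3 and (F1), we can fix $\Delta\ge L$ so that whp at most $\delta n/3$ vertices are not tame. Let $\mathcal G$ be the intersection of this event with $\mathcal G_0$. Let $g'$ agree with $g$ on the tame vertices and vanish elsewhere.

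Under $\widetilde{\mathbb P}$, given $\mathbf K$ and the labels on $S$, the components of $K-S$ have independent labels. Each contains at most $\Delta$ tame vertices. By Hoeffding's inequality, $\langle g',\sigma\rangle$ is within $\delta n/3$ of its conditional mean, except with probability $2e^{-\delta^2n/(18\Delta)}$.

Each of these components is joined to $S$ by at most one edge. By sign symmetry, the conditional mean of a label is the label of its attachment point times a number in $[-1,1]$ determined by $K$. It is zero in an unattached component. Each vertex of $S$ accounts for at most $\Delta$ tame vertices, including itself.

The conditional mean of $\langle g',\sigma\rangle$ is therefore $\Delta\langle h,\sigma^\circ\rangle$, where $h\in[-1,1]^n$ is a function of $\mathbf K$. Under $\widetilde{\mathbb P}$, the graph $\mathbf K$ is generated from $G_t$ with independent randomness. By Lemma 7, this mean has modulus below $\delta n/3$ except with exponentially small probability. Now apply (6). ∎

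To finish, fix $\delta>0$ and an estimator $\hat\sigma$. Our bounds are uniform in the estimator, so we may take it to be deterministic. By Theorem 2, for every $\varepsilon\in(0,1)$, whp
$$H=(K\setminus E)\cup F,\qquad E\subseteq K,\quad F\subseteq G\setminus K,\quad |E|,|F|\le\varepsilon n.$$
Describe $E$ by the positions of its edges in the lexicographic list of $K$. For a fixed set of positions and a fixed set of pairs $F$, the vector $\hat\sigma((K\setminus E)\cup F)$ is a function of $\mathbf K$, so Lemma 8 applies to it.

By (5), given $(\sigma,\mathbf K)$, the pairs outside $K$ belong to $G$ independently, each with probability at most $2d/n$. A union bound gives
$$\begin{aligned}\mathbb P\big(|\langle\hat\sigma(H),\sigma\rangle|\ge\delta n\big)&\le o(1)+e^{-cn}\sum_{i\le\varepsilon n}\binom{\lfloor dn\rfloor}{i}\sum_{j\le\varepsilon n}\binom{\binom n2}{j}\Big(\frac{2d}n\Big)^j\\&\le o(1)+e^{-cn}(ed/\varepsilon)^{2\varepsilon n}.\end{aligned}$$
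Since $c$ does not depend on $\varepsilon$, this tends to zero for small $\varepsilon$.

It remains to treat $\tau=1$, that is, $r/\ln n\to\infty$. The graph $H$ contains the minimum spanning forest, and its 2-core has at most $n/r$ components. If $H$ had $\delta n$ edges beyond the forest, its 2-core would have average degree at least $2+\delta$ for large $n$, contradicting the Moore bound. So $H$ is the forest plus $o(n)$ edges. Choose any $t'\in(1,\min(d,\lambda^{-2})]$. The forest is a function of the marked graph $K_{t'}$. The same union bound applies at $t'$, with the positions now describing the added edges that lie in $K_{t'}$. ∎

## References

[AS18] E. Abbe and C. Sandon. Provable limitations of deep learning. arXiv:1812.06369.

[AHL02] N. Alon, S. Hoory and N. Linial. The Moore bound for irregular graphs. *Graphs Combin.*, 2002.

[BMNN16] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

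[BJR07] B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 2007.

[BLM18] C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.

[DdNS21] J. Ding, T. d'Orsi, R. Nasser and D. Steurer. Robust recovery for stochastic block models. *FOCS*, 2021.

[DM26] D. Dong and T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.

[HHMRS26] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[KS66] H. Kesten and B. Stigum. A limit theorem for multidimensional Galton–Watson processes; Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

[KW82] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

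[KKS98] Y. Kohayakawa, B. Kreuter and A. Steger. An extremal problem for random graphs and the number of graphs with large even-girth. *Combinatorica*, 1998.

[LS21] N. Linial and M. Simkin. A randomized construction of high girth regular graphs. *Random Structures Algorithms*, 2021.

[Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[MRW24] S. Mohanty, P. Raghavendra and D. Wu. Robust recovery for stochastic block models, simplified and generalized. arXiv:2402.13921.

[MPW16] A. Moitra, W. Perry and A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

[MS16] R. Morris and D. Saxton. The number of $C_{2\ell}$-free graphs. *Adv. Math.*, 2016.

[MNS15] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[MNS18] E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

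[OT01] D. Osthus and A. Taraz. Random maximal $H$-free graphs. *Random Structures Algorithms*, 2001.

[Par64] W. Parry. Intrinsic Markov chains. *Trans. Amer. Math. Soc.*, 1964.

[Rio08] O. Riordan. The $k$-core and branching processes. *Combin. Probab. Comput.*, 2008.

[SKZ14] A. Saade, F. Krzakala and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

[WF09] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*, 2009.
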